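# THE POINTWISE COUPLING RATIO AND THE GLOBAL RATE OF PRIMAL-DUAL STEEPEST DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a constrained minimax problem for a $C^2$ saddle function that is uniformly strongly convex-concave and has a bounded mixed Hessian. The known global rates of methods based on exact partial optimization depend on a ratio $\tilde\sigma$ that compares the largest mixed curvature with the smallest diagonal curvatures, wherever these occur. We ask what is gained if the same ratio, formed at each single point, is at most a fixed number $\sigma>0$. Put $\gamma=\sqrt{\sigma/(1+\sigma)}$. As $\tilde\sigma$ grows, the primal-dual steepest descent algorithm with perfect line search halves the duality gap in $O(\tilde\sigma^{\gamma})$ iterations. When the dimension is unrestricted, this exponent is sharp for every $\sigma$. A multiscale variant, given $\tilde\sigma$, needs only $\tilde\sigma^{\gamma/2}$ partial optimizations up to logarithmic factors, which improves on the accelerated order $\tilde\sigma^{1/2}$ for every fixed $\sigma$. Both upper bounds come from a minimum principle for a hyperbolic system.

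**Keywords.** Minimax problem, saddle function, best response, primal-dual steepest descent, global linear convergence, minimum principle.

## 1. Introduction.

Let $U\subset\mathbb R^n$ and $V\subset\mathbb R^m$ be nonempty, closed and convex, and let $L(u,v)$ be of class $C^2$ near $U\times V$. Suppose that on $U\times V$

$$\nabla^2_{uu}L\succeq\lambda_U I,\qquad -\nabla^2_{vv}L\succeq\lambda_V I,\qquad \|\nabla^2_{uv}L\|\le M, \tag{1.1}$$

where $\lambda_U,\lambda_V>0$. Then $L$ has a unique saddle point $(\bar u,\bar v)$, whose components solve

$(\mathcal P)$ minimize $f(u):=\max_{v\in V}L(u,v)$ over $U$,

$(\mathcal Q)$ maximize $g(v):=\min_{u\in U}L(u,v)$ over $V$.

Write $F(u)$ for the maximizer that defines $f(u)$, and $G(v)$ for the minimizer that defines $g(v)$. One evaluation of $F$ or $G$, with its objective value, will be called a *partial optimization*.

The primal-dual steepest descent algorithm (PDSD) of Zhu and Rockafellar [2] searches along the segments $[u,G(F(u))]$ and $[v,F(G(v))]$. Zhu [1] extended it from linear-quadratic Lagrangians to the present setting and estimated its rate in terms of

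$$\tilde\sigma=M^2/(\lambda_U\lambda_V).$$

**Theorem 1.1** [1, Theorem 3.3] (known global rate). *If $\tilde\sigma\ge\frac12$, every iteration of PDSD with perfect line search multiplies the duality gap $f(u)-g(v)$ by at most $1-1/(4\tilde\sigma)$.*

The three constants in $\tilde\sigma$ may be attained at three unrelated points. Zhu also showed that the tail of the iteration is governed by the ratio formed at $(\bar u,\bar v)$ alone. This suggests forming the ratio at each point first and taking the supremum afterwards:

$$\hat\sigma=\sup_{(u,v)\in U\times V}\ \sup_{d,d'\ne0}\ \frac{(d\cdot\nabla^2_{uv}L\,d')^2}{(d\cdot\nabla^2_{uu}L\,d)\,(-d'\cdot\nabla^2_{vv}L\,d')}. \tag{1.2}$$

We call $\hat\sigma$ the *pointwise coupling ratio*. It never exceeds $\tilde\sigma$, and it can stay bounded while $\tilde\sigma$ grows exponentially with the data (Example 2.3). Does $\hat\sigma$ control the global rate?

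For a Lagrangian with linear cross terms, $\hat\sigma$ can simply replace $\tilde\sigma$ (Remark 3.4). For general coupling it cannot, however small it is. Instead, it determines the *exponent* with which $\tilde\sigma$ enters. Fix $\sigma>0$, suppose $\hat\sigma\le\sigma$, and put

$$\gamma=\gamma(\sigma)=\sqrt{\sigma/(1+\sigma)}<1. \tag{1.3}$$

For large $\tilde\sigma$ we prove the following.

- PDSD with perfect line search halves the gap in $O(\tilde\sigma^\gamma)$ iterations, with a constant depending only on $\sigma$ (Theorem 3.3).
- No smaller exponent is valid in all dimensions, for either form of primal-dual feedback (Theorem 5.2).
- A variant that is given $\tilde\sigma$, but not $\sigma$, halves the gap with $O(\tilde\sigma^{\gamma/2}\log^3\tilde\sigma)$ partial optimizations (Theorem 4.2).

Proposition 5.3 shows that a positive power of $\tilde\sigma$ is unavoidable for all methods that only form affine combinations of starting points and earlier responses. We do not know whether $\gamma/2$ is the best exponent for that class.

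For linear cross terms, the primal step of PDSD is a generalized conditional gradient step [3]. Linear rates for that method appear in Bach [4] and Peña [5], and Chen and Xu [6] accelerate it locally. For general coupling, Wang and Li [7] analyze the undamped iteration of $F$ and $G$ when $\tilde\sigma\le\frac14$. Fomin and Gasnikov [8], assuming also smoothness in $u$, halve the error with $O(\sqrt{1+\tilde\sigma})$ maximizations in $v$.

The order $\sqrt{\tilde\sigma}$ is the best known to us. It is necessary for proximal methods on quadratic problems [9], and it is one term of the optimal gradient complexity found by Podlipnova et al. [10]. Those analyses do not use a pointwise ratio. Theorem 4.2 goes below this order for every fixed $\sigma$, and for $\sigma<\frac13$ the unmodified PDSD algorithm already does so. Our bounds count iterations and partial optimizations, not gradients.

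Section 2 states the assumptions and the algorithm. Section 3 proves a comparison lemma in the plane and derives the global rate. Section 4 develops the multiscale variant, and Section 5 contains the lower bounds. Norms are Euclidean, and $[w_1,w_2]$ denotes a line segment.

## 2. The Primal-Dual Steepest Descent Algorithm.

**Assumption 2.1** (blanket assumption). *Condition (1.1) holds, $\sigma>0$ is an upper bound for $\hat\sigma$, and $\gamma$ is given by (1.3).*

The algorithms below are unaffected by a rescaling of $u$ or $v$. In Sections 2–4 we therefore take $\lambda_U=\lambda_V=1$ and $M^2=\tilde\sigma$. Every statement about $(\mathcal P)$ has a counterpart for $(\mathcal Q)$, obtained by passing to $-L$ and exchanging the variables.

**Proposition 2.2** (basic estimates). *The maps $F$ and $G$ are $M$-Lipschitz. For $u,u'\in U$ and $v\in V$,*

$$g(v)+\tfrac12\|u-G(v)\|^2\le L(u,v)\le f(u)-\tfrac12\|v-F(u)\|^2, \tag{2.1}$$

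$$\|u-\bar u\|^2+\|v-\bar v\|^2\le2\big(f(u)-g(v)\big), \tag{2.2}$$

$$f(u')-L(u',F(u))\le\tfrac12\tilde\sigma\|u'-u\|^2. \tag{2.3}$$

**Proof.** The Lipschitz property and (2.2) are Propositions 2.3 and 2.2 of [1]. Strong convexity-concavity gives (2.1). By (1.1) and (2.1),

$$L(u',v)-L(u',F(u))\le M\|u'-u\|\,\|v-F(u)\|-\tfrac12\|v-F(u)\|^2.$$

Maximizing over $v$ gives (2.3). $\square$

By rescaling $d$ and $d'$, the bound $\hat\sigma\le\sigma$ can be written as

$$2\,|d\cdot\nabla^2_{uv}L\,d'|\le\sqrt\sigma\,\big(d\cdot\nabla^2_{uu}L\,d-d'\cdot\nabla^2_{vv}L\,d'\big)\quad\text{for all }d,d'. \tag{2.4}$$

This condition is preserved by sums, positive multiples and separate affine substitutions in $u$ and $v$. It is also preserved by adding $\varphi(u)-\psi(v)$ with $\varphi,\psi$ convex and $C^2$.

**Example 2.3.** For $0<b<1$, the function $y^b\exp(x)$ has pointwise ratio $b/(1-b)$. Let $\varphi$ and $\psi$ be strongly convex and $C^2$, and consider

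$$L(u,v)=\varphi(u)+\sum_i v_i^{\,b}\exp(r_i\cdot u)-\psi(v)$$

on compact sets with $v_i>0$. We may take $\gamma=\sqrt b$, whatever the vectors $r_i$ and the sizes of $U$ and $V$. The constant $M$, in contrast, grows exponentially with $\max_i\max_U r_i\cdot u$.

We use the two variants of [1] that have perfect line search.

**Primal-Dual Steepest Descent Algorithm.**

**Step 0** (initialization). *Choose $u^0\in U$, $v^0\in V$ and an update scheme. Set $\nu=0$.*

**Step 1** (line search). *Let $\hat u$ minimize $f$ on $[u^\nu,G(F(u^\nu))]$, and let $\hat v$ maximize $g$ on $[v^\nu,F(G(v^\nu))]$.*

**Step 2** (update). *In scheme 1, let $u^{\nu+1}$ be the better of $\hat u$ and $G(\hat v)$, and let $v^{\nu+1}$ be the better of $\hat v$ and $F(\hat u)$. In scheme 2, use $G(v^\nu)$ and $F(u^\nu)$ in place of $G(\hat v)$ and $F(\hat u)$. Increase $\nu$ and return to Step 1.*

We omit the stopping test, and write $\varepsilon_\nu=f(u^\nu)-g(v^\nu)$.

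## 3. Global Linear Convergence of the PDSD Algorithm.

The restriction of $L$ to a product of two segments, parametrized by $[0,1]^2$, is a function $\ell(x,y)$ with

$$\ell_{xx}\ge0\ge\ell_{yy},\qquad \ell_{xy}^2\le\sigma\,\ell_{xx}\,|\ell_{yy}|. \tag{3.1}$$

The function $-(x/y)^\gamma$ satisfies the last condition with equality, and the first lemma shows that it acts as a barrier. The proof applies the classical technique of maximum principles along characteristics [11, Chapter 4].

**Lemma 3.1** (comparison). *Let $\ell$ be $C^2$ near $[0,1]^2$ and satisfy (3.1) on that square. Let $0<x_0\le1$, $A_0,A_1\ge0$ and $A\ge A_0+(2/\gamma-1)A_1$. Suppose that for all $y\in[0,1]$ and $x\in[x_0,1]$,*

$$\ell(0,y)\le0,\qquad \ell(x_0,y)\ge-A_0,\qquad y\,\ell_y(x_0,y)\le A_1,\qquad \ell(x,1)\ge-A(x/x_0)^\gamma.$$

*Then*

$$\ell(x,y)\ge-A\Big(\frac{x}{x_0\,y}\Big)^\gamma\qquad\text{for }x_0\le x\le1,\ 0<y\le1.$$

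**Proof.** Define $t\in(0,1)$ by $\gamma=(1-t^2)/(1+t^2)$, so that $\sqrt\sigma=(1-t^2)/(2t)$. Put

$$p=\frac{t(1-t)}{1+t},\qquad q=\frac{t(1+t)}{1-t},\qquad \omega=\frac{1+t}2.$$

Direct calculation gives

$$(q-p)\sqrt\sigma=2\sqrt{pq},\qquad \omega p-(1-\omega)q=-pq,\qquad \gamma(1+q)=2\omega,\qquad \gamma(1-p)=2(1-\omega). \tag{3.2}$$

Let $D_+=x\partial_x+py\partial_y$ and $D_-=x\partial_x-qy\partial_y$. Then

$$D_+D_-\ell=\big[x^2\ell_{xx}-(q-p)xy\,\ell_{xy}-pq\,y^2\ell_{yy}\big]+\big[x\ell_x-pq\,y\ell_y\big].$$

The first bracket is nonnegative by (3.1), the first identity in (3.2), and the inequality of arithmetic and geometric means. The second bracket equals $\omega D_+\ell+(1-\omega)D_-\ell$. Hence $r:=\omega^{-1}D_-\ell-\ell$ satisfies

$$D_-\ell=\omega(\ell+r),\qquad D_+r\ge(1-\omega)(\ell+r).$$

Set $\phi=(y/x)^\gamma\ell$ and $\psi=(y/x)^\gamma r$. For $y>0$, the last two identities in (3.2) give

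$$D_-\phi=\omega(\psi-\phi),\qquad D_+\psi\ge(1-\omega)(\phi-\psi). \tag{3.3}$$

Next we check the boundary values. Convexity gives $x\ell_x\ge\ell(x,y)-\ell(0,y)\ge\ell(x,y)$. On the line $x=x_0$ we therefore have

$$\omega r\ge(1-\omega)\ell-qA_1\ge-(1-\omega)A_0-qA_1.$$

Since $\omega\ge\frac12$ and $q/\omega=\frac{1+t}{1-t}-1\le\frac2\gamma-1$, this yields $r\ge-A$ there. Thus both $\phi$ and $\psi$ are at least $-Ax_0^{-\gamma}$ on the edges $x=x_0$ and $y=0$ of $[x_0,1]\times[0,1]$. The function $\phi$ also obeys this bound on the edge $y=1$.

Fix $\epsilon>0$, and add $\epsilon\log(x/x_0)$ to $\phi$ and $\psi$ to obtain $\phi_\epsilon$ and $\psi_\epsilon$. Suppose that the minimum of $\min\{\phi_\epsilon,\psi_\epsilon\}$ over the rectangle is below $-Ax_0^{-\gamma}$. It is then attained at a point with $x>x_0$ and $y>0$.

If $\phi_\epsilon$ attains it, then also $y<1$. The direction $(-x,qy)$ points into the rectangle, so $D_-\phi_\epsilon\le0$. But (3.3) gives $D_-\phi_\epsilon\ge\epsilon$, a contradiction.

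If $\psi_\epsilon$ attains it, the direction $(-x,-py)$ points into the rectangle, even when $y=1$. So $D_+\psi_\epsilon\le0$, whereas (3.3) gives $D_+\psi_\epsilon\ge\epsilon$.

Letting $\epsilon\downarrow0$, we conclude that $\phi\ge-Ax_0^{-\gamma}$. $\square$

For any $S\ge\max\{\tilde\sigma,\sigma\}$, define

$$\zeta=\frac{1-\gamma}{1+\gamma}\Big(\frac{\gamma\sigma}{8S}\Big)^{\gamma}. \tag{3.4}$$

**Lemma 3.2** (progress of one line search). *For every $u\in U$,*

$$f(u)-\min_{[u,\,G(F(u))]}f\ \ge\ \zeta\,\big(f(u)-g(F(u))\big).$$

**Proof.** Let $v_1=F(u)$, $u_2=G(v_1)$ and $\Delta=f(u)-g(v_1)$, and denote the left side by $\delta$. We may assume $\Delta>0$. Let $v^*$ be the dual component of the saddle point of $L$ over $[u,u_2]\times V$, and put

$$\ell(x,y)=L\big(u+x(u_2-u),\,v_1+y(v^*-v_1)\big)-f(u).$$

Then

$$\ell(0,y)\le0,\qquad \ell_y(0,y)\le0,\qquad \ell(x,1)\ge-\delta,\qquad \ell(1,0)=-\Delta.$$

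By (2.1), $\|u_2-u\|^2\le2\Delta$ and $\|v^*-v_1\|^2\le2\delta$. Hence $|\ell_{xy}|\le Q:=2\sqrt{S\Delta\delta}$, and so $\ell_y\le Qx$. It follows that

$$\ell(x,y)\ge-\delta-Qx,\qquad \ell(1,y)\le-\Delta+Qy. \tag{3.5}$$

In particular $\Delta\le\delta+Q$, which forces $\delta>0$. Choose

$$x_0=\frac{\gamma^2\delta}{2(1-\gamma)Q},\qquad y_0=\frac{\gamma\Delta}{(1+\gamma)Q},\qquad\text{so that}\qquad x_0y_0=\frac{\gamma\sigma}{8S}.$$

If $x_0\ge1$, the inequality $\Delta\le\delta+Q$ gives $\Delta\le\delta/(1-\gamma)$. If $y_0\ge1$, it gives $\Delta\le(1+\gamma)\delta$. Either bound suffices.

Otherwise apply Lemma 3.1 with $A_0=\delta+Qx_0$, $A_1=Qx_0$ and $A=\delta+2Qx_0/\gamma=\delta/(1-\gamma)$. Together with (3.5), it gives

$$\frac{\Delta}{1+\gamma}=\Delta-Qy_0\le-\ell(1,y_0)\le\frac{\delta}{1-\gamma}\,(x_0y_0)^{-\gamma}.\qquad\square$$

**Theorem 3.3** (convergence of PDSD). *Let $\zeta$ be given by (3.4). For every $\nu\ge0$, scheme 1 satisfies*

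$$f(u^{\nu+1})-f(\bar u)\le(1-\zeta)\big(f(u^\nu)-f(\bar u)\big),\qquad g(\bar v)-g(v^{\nu+1})\le(1-\zeta)\big(g(\bar v)-g(v^\nu)\big),$$

*and scheme 2 satisfies*

$$\varepsilon_{\nu+1}\le\frac{1-\zeta}{1+\zeta}\,\varepsilon_\nu.$$

**Proof.** We argue as in [1, Lemma 3.2]. Lemma 3.2 and its dual give

$$f(u^{\nu+1})\le f(u^\nu)-\zeta\big(f(u^\nu)-g(F(u^\nu))\big),\qquad g(v^{\nu+1})\ge g(v^\nu)+\zeta\big(f(G(v^\nu))-g(v^\nu)\big).$$

The first assertion follows from $g\le g(\bar v)=f(\bar u)\le f$. In scheme 2 we have $f(G(v^\nu))-g(F(u^\nu))\ge\varepsilon_{\nu+1}$. Subtracting the two inequalities then gives $\varepsilon_{\nu+1}\le(1-\zeta)\varepsilon_\nu-\zeta\varepsilon_{\nu+1}$. $\square$

Note that $1/\zeta\le32(1+\sigma)(S/\sigma)^\gamma$. The choice $\sigma=S=\tilde\sigma$ thus recovers Theorem 1.1 up to an absolute constant. The algorithm itself uses neither $\sigma$ nor $S$.

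**Remark 3.4** (linear cross terms). Suppose $L(u,v)=\varphi(u)-\psi(v)-v\cdot Ru$. Form $\ell$ as in Lemma 3.2, with an arbitrary $v\in V$ in place of $v^*$. Then $\ell_{xy}$ is constant, $\ell_{xx}$ depends only on $x$, and $\ell_{yy}$ depends only on $y$. Therefore $\ell_{xy}^2\le\hat\sigma\min\ell_{xx}\cdot\min|\ell_{yy}|$. Since $\min\ell_{xx}\le2\Delta$, we obtain $\ell(x,y)\le(-x+\hat\sigma x^2)\Delta$. This is the basic estimate of [1] with $\hat\sigma$ in place of $\tilde\sigma$. The power of $S$ in (3.4) is thus an effect of nonlinear coupling.

## 4. A Multiscale Variant of the Algorithm.

We now look for a primal target $\xi$ and a dual target $\eta$, each of which is an averaged response to the other. The average is taken over all dyadic step lengths down to about $\tilde\sigma^{-1/2}$.

Let $S\ge\max\{1,\tilde\sigma\}$, and let $J$ be the least positive integer with $2^J\ge2(J+1)\sqrt S$. Put $\alpha_j=2^{j-J}$ and $W=\sum_{j=0}^J2^{-j}$, and define

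$$F_u(\xi)=\frac1W\sum_{j=0}^J2^{-j}F\big(u+\alpha_j(\xi-u)\big),\qquad G_v(\eta)=\frac1W\sum_{j=0}^J2^{-j}G\big(v+\alpha_j(\eta-v)\big).$$

Both maps have Lipschitz constant at most $(J+1)2^{-J}\sqrt S\le\frac12$.

**Multiscale PDSD Algorithm.**

**Step 0** (initialization). *Choose $u^0\in U$ and $v^0\in V$. Set $\nu=0$.*

**Step 1** (targets). *Write $u=u^\nu$ and $v=v^\nu$, and set $\xi_0=u$. For $i=0,\dots,2J$, compute $\eta_i=F_u(\xi_i)$ and $\xi_{i+1}=G_v(\eta_i)$. Set $\xi=\xi_{2J+1}$ and $\eta=\eta_{2J}$.*

**Step 2** (grid search). *Let $u^{\nu+1}$ minimize $f$ among $u$ and the points $u+\alpha_j(\xi-u)$. Let $v^{\nu+1}$ maximize $g$ among $v$ and the points $v+\alpha_j(\eta-v)$. Increase $\nu$ and return to Step 1.*

Solving an implicit step by a short contraction loop is an idea of Nemirovski [12], which was used for accelerated minimax methods in [13]. The averaging over scales is designed for Lemma 3.1. That lemma loses no constant factor, so it can be applied once at every scale.

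**Lemma 4.1** (averaged responses). *Let $u,\xi\in U$ and $u_\alpha=u+\alpha(\xi-u)$. Let $\delta,e\ge0$ and $z_0,\dots,z_J\in V$ satisfy*

$$f(u_{\alpha_j})\ge f(u)-\delta,\qquad L(u_{\alpha_j},z_j)\ge f(u_{\alpha_j})-e\qquad(0\le j\le J).$$

*Then $z=W^{-1}\sum_j2^{-j}z_j$ satisfies*

$$f(u)-L(\xi,z)\le2^{\gamma(J+2)}\,(2\delta+4e/\gamma).$$

**Proof.** Normalize $f(u)=0$. Put $A_0=2\delta+3e$ and $A_*=2\delta+4e/\gamma$, so that $A_*\ge A_0+(2/\gamma-1)e$. Let $T_j$ be the tangent line of $\alpha\mapsto L(u_\alpha,z_j)$ at $\alpha_j$. Then

$$T_j(\alpha)\le L(u_\alpha,z_j)\le f(u_\alpha),\qquad T_j(0)\le0,\qquad T_j(\alpha_j)\ge-\delta-e.$$

If $T_j$ has nonnegative slope, then $L(\xi,z_j)\ge-\delta-e$. If this holds for all $j$, concavity finishes the proof. Otherwise let $k$ be the largest index for which $T_k$ has negative slope.

We have $f(u_{\alpha_k})\le T_k(\alpha_k)+e\le e$. By convexity, $f(u_\alpha)\le e$ on $[0,\alpha_k]$. For $j<k$ it follows that $T_j(0)=2T_j(\alpha_j)-T_j(\alpha_{j+1})\ge-A_0$. For $j=k$ we use the negative slope instead. In both cases,

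$$L(u_\alpha,z_j)\ge-A_0\qquad(0\le\alpha\le\alpha_j,\ j\le k). \tag{4.1}$$

If $k=J$, put $\vartheta=0$ and $Z_{k+1}=z_J$. If $k<J$, choose $\vartheta\in(0,1]$ so that $(1-\vartheta)T_k+\vartheta T_{k+1}$ is constant, and put $Z_{k+1}=(1-\vartheta)z_k+\vartheta z_{k+1}$. Evaluating at $\alpha_{k+1}$ shows that this constant is at least $-A_0$, because $T_k(\alpha_{k+1})=2T_k(\alpha_k)-T_k(0)\ge-2\delta-2e$. In both cases,

$$L(u_\alpha,Z_{k+1})\ge-A_0\qquad(0\le\alpha\le1). \tag{4.2}$$

Set $W_{k+1}=2^{-k-1}$, $m_k=2^{-k}-(1-\vartheta)2^{-k-1}$, and $m_j=2^{-j}$ for $j<k$. For $j=k,\dots,0$ define

$$W_j=m_j+W_{j+1},\qquad Z_j=(m_jz_j+W_{j+1}Z_{j+1})/W_j.$$

Then $2^{-j}\le W_j\le2$. Moreover, $z$ is a convex combination of $Z_0$ and the points $z_j$ with $j>k$.

We claim that for $j=k+1,k,\dots,0$,

$$L(u_\alpha,Z_j)\ge-A_*\max\{1,\,2^{J+1}W_j\alpha\}^\gamma\qquad(0\le\alpha\le1). \tag{4.3}$$

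For $j=k+1$ this follows from (4.2). Assume it for $j+1$, and put

$$\ell(x,y)=L\big(u_x,\,z_j+y(Z_{j+1}-z_j)\big),\qquad x_0=\alpha_j.$$

Clearly $\ell(0,y)\le0$. By (4.1), (4.2) and concavity, $\ell\ge-A_0$ for $x\le x_0$, which proves (4.3) in that range. Concavity also gives

$$y\,\ell_y(x_0,y)\le\ell(x_0,y)-\ell(x_0,0)\le e.$$

Since $2^{J+1}W_{j+1}x_0\ge1$, the number $A=A_*(2^{J+1}W_{j+1}x_0)^\gamma$ is at least $A_*$. The induction hypothesis says that $\ell(x,1)\ge-A(x/x_0)^\gamma$ for $x\ge x_0$. Lemma 3.1, with $A_1=e$ and $y=W_{j+1}/W_j$, now gives (4.3) for $\alpha\ge x_0$.

Finally, (4.3) with $j=0$ and $\alpha=1$ gives $L(\xi,Z_0)\ge-2^{\gamma(J+2)}A_*$. The points $z_j$ with $j>k$ obey the same bound, and so does $z$ by concavity. $\square$

**Theorem 4.2** (convergence of multiscale PDSD). *Each iteration uses $O(J^2)$ partial optimizations and satisfies*

$$\varepsilon_{\nu+1}\le\big(1-\tfrac1{16}\,2^{-\gamma J}\big)\,\varepsilon_\nu.$$

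*Consequently, for $0<\epsilon\le\frac12$, the duality gap falls to $\epsilon\,\varepsilon_0$ after*

$$O\big(S^{\gamma/2}\log^3(2S)\,\log(1/\epsilon)\big)$$

*partial optimizations. The implied constants are absolute.*

**Proof.** Let $\rho=\sqrt{2S\varepsilon_\nu}$. Proposition 2.2 gives $\|F(u)-v\|\le2\rho$ and $\|G(v)-u\|\le2\rho$. Since $\xi_1=G_v(F(u))$ and $G_v(v)=G(v)$, we have $\|\xi_1-\xi_0\|\le3\rho$. The map $G_v\circ F_u$ is $\frac14$-Lipschitz, so $\|\xi-\xi_{2J}\|\le3\rho\,16^{-J}$.

By (2.3), the points $z_j=F(u+\alpha_j(\xi_{2J}-u))$, whose weighted average is $\eta$, satisfy the hypothesis of Lemma 4.1 with

$$e=9S^2\,16^{-2J}\varepsilon_\nu\le(J+1)^{-4}\,16^{-J}\varepsilon_\nu.$$

Assumption 2.1 remains true when $\sigma$ is increased. We may therefore use that lemma with $\gamma'=\max\{\gamma,1/(J+2)\}$. For this value,

$$2^{\gamma'(J+2)}\le4\cdot2^{\gamma J},\qquad 2^{\gamma'(J+2)}\cdot4e/\gamma'\le2^{J+4}(J+2)\,e\le\tfrac12\varepsilon_\nu.$$

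Let $\delta_p=f(u)-f(u^{\nu+1})$ and $\delta_d=g(v^{\nu+1})-g(v)$. Lemma 4.1 gives

$$f(u)-L(\xi,\eta)\le8\cdot2^{\gamma J}\delta_p+\tfrac12\varepsilon_\nu.$$

Since $\xi=G_v(\eta)$, the dual form of the lemma applies with $e=0$ and gives

$$L(\xi,\eta)-g(v)\le8\cdot2^{\gamma J}\delta_d.$$

Adding these, we obtain $\varepsilon_\nu\le16\cdot2^{\gamma J}(\delta_p+\delta_d)$, which is the stated ratio. The minimality of $J$ gives $2^J<4J\sqrt S$ and $J=O(\log 2S)$, and the count follows. $\square$

## 5. Sharpness of the Exponent.

Fix $\sigma>0$ and $0<\gamma_0<\gamma(\sigma)$. Put

$$K=\frac{1+\gamma_0}{1-\gamma_0},\qquad \kappa=\frac1K,\qquad a=1-\kappa,\qquad b=K-1,\qquad \sigma_0=\frac{b^2}{4K}=\frac{\gamma_0^2}{1-\gamma_0^2}<\sigma.$$

The first lemma replaces the singular barrier of Section 3 by a function with bounded mixed derivative.

**Lemma 5.1** (a smooth barrier). *There are a constant $s_1$ and a $C^\infty$ function $h$, defined near the set $\{x\ge1,\ y\ge0\}$, such that on this set:*

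(a) *$h$ satisfies (3.1);*

(b) *$0\le h_{xy}\le1$, $0\le h_y\le x$ and $-1\le h_x\le0$;*

(c) *$h(x,0)=-x^a$ and $h_y(x,0)=x$;*

(d) *$h_x=0$ whenever $x^\kappa y\ge s_1$.*

**Proof.** Take a smooth function $B$ with $0\le B'\le1$, with $B(t)=t$ for $t\le b/2$, and with $B(t)=b$ for large $t$. Let $\beta_1=\min\{b/2,\ \sigma b/(6K^2)\}$. Choose $\epsilon\in(0,\beta_1)$ so that $\sigma_0+\epsilon/\beta_1\le\sigma(1-\epsilon/\beta_1)$. Define

$$\beta(s)=B\big(\epsilon\log(1+s)\big),\qquad \chi(s)=\exp\Big(-\int_0^s\frac{\beta(t)}{t}\,dt\Big),\qquad h(x,y)=-x^a\chi(x^\kappa y/\epsilon).$$

Write $s=x^\kappa y/\epsilon$ and $\Psi=s\beta'(s)$. For $s>0$ we have $0<\beta\le\min\{b,\epsilon s\}$, $0\le\Psi\le\epsilon\min\{1,s\}$ and $0<\chi\le1$. Differentiation gives

$$h_x=-\kappa x^{-\kappa}\chi\,(b-\beta),\qquad h_y=\frac{x\chi\beta}{\epsilon s},\qquad h_{xy}=\frac{\kappa\chi}{\epsilon s}\big[\beta(b-\beta)+\Psi\big],$$

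$$h_{xx}=\kappa^2x^{-1-\kappa}\chi\,\big[(1+\beta)(b-\beta)+\Psi\big],\qquad h_{yy}=-\frac{x^{1+\kappa}\chi}{(\epsilon s)^2}\big[\beta(1+\beta)-\Psi\big].$$

Properties (b)–(d) follow. For (a), we show that $\beta(1+\beta)>\Psi$ and that

$$\big[\beta(b-\beta)+\Psi\big]^2\le\sigma\,\big[\beta(1+\beta)-\Psi\big]\,\big[(1+\beta)(b-\beta)+\Psi\big]. \tag{5.1}$$

Suppose first that $\beta\le\beta_1$. With $\tau=\log(1+s)$, we have $\beta=\epsilon\tau$ and $\Psi=\epsilon(1-\exp(-\tau))$. The inequality $\exp(-\tau)\ge(2-\tau)/(2+\tau)$ gives

$$\beta-\Psi\ge\frac{\beta^2}{2\epsilon+\beta}\ge\frac{\beta^2}{3\beta_1}.$$

So the left side of (5.1) is at most $K^2\beta^2$, while the right side is at least $\sigma b\beta^2/(6\beta_1)\ge K^2\beta^2$.

Suppose now that $\beta\ge\beta_1$. By the Cauchy–Schwarz inequality, the left side of (5.1) is at most

$$\Big[\frac{\beta^2(b-\beta)}{1+\beta}+\Psi\Big]\big[(1+\beta)(b-\beta)+\Psi\big].$$

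We have $\sigma_0(1+\beta)^2-\beta(b-\beta)=(b-(b+2)\beta)^2/(4K)\ge0$. Hence the first factor is at most $(\sigma_0+\epsilon/\beta_1)\,\beta(1+\beta)$. Also $\beta(1+\beta)-\Psi\ge(1-\epsilon/\beta_1)\,\beta(1+\beta)$. The choice of $\epsilon$ gives (5.1). The case $s=0$ follows by continuity. $\square$

**Theorem 5.2** (lower bound for PDSD). *Let $\sigma>0$ and $0<\gamma_0<\gamma(\sigma)$. There is $c>0$ with the following property. For every sufficiently large $S$, there are a minimax problem over two boxes, with $\hat\sigma\le\sigma$ and $\tilde\sigma\le S$, and starting points from which PDSD with perfect line search needs at least $cS^{\gamma_0}$ iterations to halve the duality gap. This holds for both update schemes. The dimension of the problem grows with $S$.*

**Proof.** We build a chain of blocks in which each line search settles only one block. We then double the problem so that the feedback is always rejected.

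*The chain.* By Lemma 5.1(c), we can fix $\eta\in(0,1)$ with $h_y(4,2\eta)\ge\frac72$ and $h_x(5,2\eta)\le-\eta$. Fix $R\ge6$ with $R^\kappa\eta\ge s_1$, and put $D=2R+4$ and $C=1+D/\eta$. For large $X$, let

$$\theta=\tfrac13aX^{-\kappa},\qquad N=\Big\lfloor\frac{aX^a}{7CR}\Big\rfloor,\qquad \rho=\frac{R^2}{X-2}.$$

Since $a<1$, we may assume $N\rho\le1$. For $x\in[1,X]^N$ and $w\in[0,1]^N$, set $w_0=1$ and $y_k=1-w_{k-1}+w_k$. Define

$$\Lambda(x,w)=\sum_{k=1}^N\Big[h(x_k,y_k)+\frac D\eta\,h\big(x_k,\eta(1+w_k)\big)+\theta\Big(x_k+\frac{x_k^2}{2X}\Big)-3Dw_k-\tfrac12w_k^2\Big].$$

By (2.4), its pointwise ratio is at most $\sigma$. Its two moduli in (1.1) can be taken to be $\theta/X$ and $1$. Its mixed Hessian is bidiagonal, with norm at most $D+2$. Hence its global ratio is $O(X^{1+\kappa})$.

Until the last step of the proof, $f,g,F,G$ refer to $\Lambda$. We have

$$\partial_{w_k}\Lambda=h_y(x_k,y_k)-h_y(x_{k+1},y_{k+1})+D\,h_y\big(x_k,\eta(1+w_k)\big)-3D-w_k,$$

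$$\partial_{x_k}\Lambda=h_x(x_k,y_k)+\frac D\eta\,h_x\big(x_k,\eta(1+w_k)\big)+\theta(1+x_k/X),$$

where the second term of the first formula is absent for $k=N$. The function $h_x$ is nondecreasing in both variables, and $h_y$ is nondecreasing in $x$ and nonincreasing in $y$. Lemma 5.1 therefore gives the following facts.

(i) Let $x\in[1,R]^N$. If $x_k\le2$, then $\partial_{w_k}\Lambda\le2-D<0$, so $F_k(x)=0$. If $x_k\ge4$, then $\partial_{w_k}\Lambda\ge D/2-R-1>0$, so $F_k(x)=1$.

(ii) We always have $|\partial_{x_k}\Lambda|\le C$. If $x_k\le5$, then $\partial_{x_k}\Lambda\le-1$. If $x_k\ge R$ and $y_k\ge1$, then $\partial_{x_k}\Lambda\ge\theta$.

(iii) If $y_k\ge1$, then $G_k(w)\in[5,R]$, by (ii). If $y_k=0$, then $\partial_{x_k}\Lambda\le-aX^{-\kappa}+2\theta<0$, so $G_k(w)=X$.

By (i) and (iii), the saddle point has $\bar w=(1,\dots,1)$ and $\bar x\in[5,R]^N$. Since $\nabla f(x)=\nabla_x\Lambda(x,F(x))$, the first two bounds in (ii) also apply to $f$. For $x^0=(1,\dots,1)$, they give

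$$4N\le f(x^0)-f(\bar x)\le CRN. \tag{5.2}$$

*The line searches.* Say that $x$ is in *stage $k$* if $x_j\in[4,R]$ for $j<k$ and $x_j\le1+(k-1)\rho$ for $j\ge k$. The point $x^0$ is in stage 1.

Let $x$ be in stage $k\le N$. By (i), $F(x)$ consists of $k-1$ ones followed by zeros. So $y_k=0$, and $y_j=1$ for $j\ne k$. By (iii), the direction $d=G(F(x))-x$ has $d_k\ge X-2$ and $|d_j|\le R$ for $j\ne k$.

Let $\alpha^-$ and $\alpha^+$ be the step lengths at which the $k$th coordinate reaches $4$ and $R$. Up to step $\alpha^+$, every other coordinate moves by at most $\rho$ toward a point of $[5,R]$. Thus $x+\alpha d$ is in stage $k+1$ for $\alpha\in[\alpha^-,\alpha^+]$.

By (ii), the derivative of $f$ along $d$ at $\alpha^-$ is at most $-(X-2)+CRN<0$. At $\alpha^+$ the response has $y_k=1$, so this derivative is at least $\theta(X-2)-CRN>0$. The line search therefore ends in stage $k+1$. It lowers $f$ by at most $C(R+N\rho)\le2CR$.

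Let $x^1,x^2,\dots$ be the points produced by successive line searches. By (5.2),

$$f(x^\nu)-f(\bar x)>\tfrac12\big(f(x^0)-f(\bar x)\big)\qquad\text{for }\nu<N/(CR). \tag{5.3}$$

For $\nu<N$, the point $x^\nu$ is in stage $k=\nu+1$. Moving its $k$th coordinate to $X$ lowers $\Lambda(\cdot,F(x^\nu))$ by at least $X^a-2-\frac32\theta X\ge\frac12X^a-2$. For large $X$ it follows that

$$f(\bar x)-g(F(x^\nu))\ge\tfrac12X^a-2-CRN>f(x^0)-f(\bar x). \tag{5.4}$$

*The feedback.* Rescale $x$ so that both moduli of $\Lambda$ equal 1. Define

$$L(u,v)=\Lambda(x,w)-\Lambda(x',w'),\qquad u=(x,w'),\quad v=(w,x').$$

This problem has $\hat\sigma\le\sigma$ and $\tilde\sigma=O(X^{1+\kappa})$, and its primal objective is $f(x)-g(w')$. Start at $u^0=(x^0,\bar w)$ and $v^0=(\bar w,x^0)$.

Suppose $u^\nu=(x^\nu,\bar w)$ and $v^\nu=(\bar w,x^\nu)$, with $\nu\le N-2$. Since $F(G(\bar w))=\bar w$, the line searches return $\hat u=(x^{\nu+1},\bar w)$ and $\hat v=(\bar w,x^{\nu+1})$. The primal feedback candidate is $(\bar x,F(x^{\nu+1}))$ in scheme 1 and $(\bar x,F(x^\nu))$ in scheme 2. By (5.4), both are worse than $\hat u$. The dual side is symmetric.

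Hence $\varepsilon_\nu=2(f(x^\nu)-f(\bar x))$ for $\nu<N$. By (5.3), halving the gap takes at least $N/(CR)$ iterations, a number of order $X^{1-\kappa}$. Choose $X^{1+\kappa}$ to be a small multiple of $S$. Since $(1-\kappa)/(1+\kappa)=\gamma_0$, the theorem follows. $\square$

Call a method a *span method* if it evaluates $F$ only in the affine hull of $u^0$ and the earlier values of $G$, evaluates $G$ only in the affine hull of $v^0$ and the earlier values of $F$, and returns a feasible pair from these hulls. Both algorithms above are span methods. The last result uses the usual argument, as in [9], that each call uncovers at most one coordinate.

**Proposition 5.3** (lower bound for span methods). *Let $\sigma>0$ and*

$$\mu=\frac12\cdot\frac{\sqrt{1+\sigma}-1}{\sqrt{1+\sigma}+1}.$$

*There is $c>0$ such that, for every sufficiently large $S$, there are a problem with $\hat\sigma\le\sigma$ and $\tilde\sigma\le S$, and starting points, from which every span method needs at least $cS^\mu$ evaluations of $G$ to divide the duality gap by $S$.*

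**Proof.** Put $p=1+(1+\sigma)^{-1/2}$ and $q=2-p$, so that $\mu=q/(2p)$. The function $x^py^q$ has pointwise ratio $pq/((p-1)(1-q))=\sigma$.

For $N\ge36$, let $Q=(6N)^{p/q}$ and $\tau=Q^{-1/p}$. Let $U$ be the unit simplex of $\mathbb R^N$, with vertices $e_k$, and let $V=[0,1]^N$. Define

$$L(u,v)=\sum_{k=1}^N\Big[(u_k+\tau)^p(1+Qv_k)^q+\tfrac12u_k^2+6k\,u_k-v_k-\tfrac12v_k^2\Big].$$

Then $\hat\sigma\le\sigma$ and $\tilde\sigma\le4Q^2=4(6N)^{1/\mu}$. Start at $u^0=e_1$ and $v^0=0$. The initial gap is $O(N^2)$.

If $u_k=0$, then $\partial_{v_k}L\le q-1<0$, so $F_k(u)=0$. If $v_j=0$ for all $j\ge k$, then

$$\partial_{u_k}L\le6k+5<\partial_{u_j}L\qquad\text{for }j>k,$$

so $G_j(v)=0$ for $j>k$. After $i$ evaluations of $G$, all available points are therefore supported on the first $i+1$ coordinates. For $i\le N/3$, every available $v$ satisfies

$$g(v)\le L(e_{i+2},v)\le N\tau^p+4+\tfrac12+6(i+2)\le2N+18.$$

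On the other hand, $(6Nu_k)^p\ge6Nu_k-1$, which gives

$$f(\bar u)\ge g(1,\dots,1)\ge6N-N-\tfrac32N=\tfrac72N.$$

The gap is thus still at least $N$. Take $N$ to be the largest integer with $4(6N)^{1/\mu}\le S$. Then the gap has been divided by only $O(N)$, which is less than $S$ for large $S$. $\square$

The best exponent for span methods therefore lies between $\mu$ and $\gamma/2$. Both numbers tend to $0$ as $\sigma\to0$ and to $\frac12$ as $\sigma\to\infty$. Its exact value remains open.
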